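# On the Minimum Rank in a Face of the Set of Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A face of the set $\mathcal E_{n\times n}$ of correlation matrices consists of the matrices whose kernel contains a given subspace $V$. We find a sharp threshold for the minimum rank in such a face. We extend the notion of a balanced vector to that of a $\beta$-balanced subspace; every subspace of coherence at most $\beta$ is $\beta$-balanced. If $V$ is $\beta$-balanced with $\beta<1/2$, the face contains a matrix whose rank is bounded independently of $n$ and of $\dim V$. The bound is polynomial in $1/(1-2\beta)$, and at least linear growth is necessary. For $\beta=1/2$ the face is still nonempty, but its minimum rank can be within one of the Barvinok–Pataki bound $\approx\sqrt{2n}$. Under any fixed coherence bound above $1/2$, there are nonempty faces with minimum rank of order $\sqrt n$.

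*AMS Subject Classification (2020):* 90C22, 15B48, 52A40, 11K38.

*Keywords and Phrases:* correlation matrix, elliptope, face, rank reduction, balanced vector, coherence, vector balancing, max-cut.

## 1 Introduction

A **correlation matrix** is the Gram matrix of a family of unit vectors. The correlation matrices of order $n$ form the **elliptope** $\mathcal E_{n\times n}$. Its faces are the sets
$$F_V:=\{X\in\mathcal E_{n\times n}\mid \ker(X)\supseteq V\},$$
where $V$ is a subspace of $\mathbb R^n$ (see [LP96]). When $F_V\neq\emptyset$, let $\operatorname{mr}(V)$ denote the minimum rank of a matrix in $F_V$. Laurent and Poljak asked for the value of this parameter [LP96, Question 5.5]. Their motivation was that the optimum solutions of the semidefinite relaxation of the max-cut problem [GW95] form a face, whose rank one members are maximum cuts.

Three known results are our starting point. Let $r_{\max}$ be the largest integer $r$ with $\binom{r+1}2\le n$.

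**THEOREM 1.1** [GPW90, LT94] *Every extreme point of $\mathcal E_{n\times n}$ has rank at most $r_{\max}$, and this rank is attained.*

Thus $\operatorname{mr}(V)\le r_{\max}<\sqrt{2n}$. For general semidefinite programs this is the Barvinok–Pataki bound [Bar95, Pat98]. Much more is true when $V$ is a line. A vector $v$ is **balanced** if $|v_i|\le\frac12\sum_j|v_j|$ for all $i$.

**THEOREM 1.2** [DP93, LP96] *Let $V$ be spanned by $v$. Then $F_V\ne\emptyset$ if and only if $v$ is balanced, and in that case $\operatorname{mr}(V)\le2$.*

For subspaces of arbitrary dimension, Saunderson, Chandrasekaran, Parrilo and Willsky gave a condition for nonemptiness. The **coherence** of $V$ is the largest diagonal entry of the orthogonal projector onto $V$.

**THEOREM 1.3** [SCPW12] *If $V$ has coherence less than $1/2$, then $F_V\neq\emptyset$.*

Theorem 1.3 says nothing about the rank. The subject of this paper is a common generalization of Theorem 1.3 and of the existence statement in Theorem 1.2, in which the rank stays bounded. Call $V$ **$\beta$-balanced** if there are weights $0<w_i\le\beta$ such that
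$$\Big(\frac{v_i}{w_i}\Big)^2\le\sum_{j=1}^n\frac{v_j^2}{w_j}\qquad\text{for all }v\in V,\ i=1,\dots,n.\tag{1.4}$$
A line is $\frac12$-balanced exactly when it is spanned by a balanced vector. A subspace is $\beta$-balanced if its coherence is at most $\beta$, and also if its $\ell_1$ Lewis weights (see [CP15]) are at most $\beta$. We prove the following, where $\gamma:=1-2\beta$ and $C$ is an absolute constant.

- If $V$ is $\beta$-balanced with $\beta<1/2$, then $F_V\neq\emptyset$ and
$$\operatorname{mr}(V)\le C\gamma^{-6}\log(2/\gamma),$$
whatever $n$ and $\dim V$ are (Corollary 4.2). A bound independent of $n$ must be at least of order $1/\gamma$ (Theorem 5.1).
- If $V$ is $\frac12$-balanced, then $F_V\ne\emptyset$, but $\operatorname{mr}(V)\geq r_{\max}-1$ can occur (Corollary 4.2, Theorem 5.1).
- For each fixed $\mu>1/2$, there are subspaces of coherence at most $\mu$ with $F_V\neq\emptyset$ and $\operatorname{mr}(V)$ of order $\sqrt n$ (Theorem 5.3).

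Hence the worst-case minimum rank jumps at $1/2$ from a constant to order $\sqrt n$, both for balancedness and for coherence.

Some recent papers treat related questions. Nonemptiness of $F_V$ for random $V$ is the ellipsoid fitting problem, whose threshold is now known (see, e.g., [MW26]). In discrepancy theory one looks for signs or unit vectors $y_i$ making given linear combinations $\sum_iv_iy_i$ small. See [GFL26] for the solution of the Komlós problem, [GK26] for complex signs, and [Rei26] for zonotopes. Our problem differs in two ways: the combinations must vanish exactly, and no constant factor may be lost if the threshold $1/2$ is to be reached.

We borrow the symmetrization method of Guo, Fang and Lu [GFL26], the solution of the Kadison–Singer problem [MSS15], and its use for decomposing zonotopes in [BRR23]. The idea of correcting lengths by successive orthogonal increments goes back to Nash [Nas54].

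Section 2 collects preliminary facts. In Section 3 we prove a balancing result for vector coefficients which loses only a factor close to $1$. Section 4 contains the upper bound, in a more general form where the diagonal entries are prescribed. The lower bounds are in Section 5. Section 6 gives consequences for optimization and states what remains open.

## 2 Basic facts

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm. The letter $C$ denotes absolute constants, not always the same one. All spaces are real and finite dimensional.

### 2.1 Balanced subspaces

**LEMMA 2.1** *(i) A subspace of coherence at most $\beta$ is $\beta$-balanced.*

*(ii) The line spanned by $v\neq0$ is $\beta$-balanced if and only if $|v_i|\le\beta\sum_j|v_j|$ for all $i$.*

PROOF. (i) We have $v_i^2\le\beta|v|^2$ on $V$, which is (1.4) with all $w_i=\beta$.

(ii) For sufficiency, take $w_i=|v_i|/\sum_j|v_j|$ if $v_i\ne0$, and $w_i=\beta$ otherwise. Conversely, let $N^2$ be the right-hand side of (1.4). Then $|v_i|\le w_iN\leq\beta N$, and hence $N^2\le N\sum_j|v_j|$. The claim follows. □

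A family $Y=(y_1,\dots,y_n)$ of vectors in $\mathbb R^r$ is **closed** (for $V$) if $\sum_iv_iy_i=0$ for all $v\in V$. So $F_V$ contains a matrix of rank at most $r$ if and only if there is a closed family of unit vectors in $\mathbb R^r$.

**LEMMA 2.2** *A subspace $V$ of dimension $k$ is $\beta$-balanced if and only if $V=\{(w_i\langle x,u_i\rangle)_{i\le n}\mid x\in\mathbb R^k\}$, where*
$$0<w_i\le\beta,\qquad |u_i|\le1,\qquad\sum_iw_iu_iu_i^T=I_k.\tag{2.3}$$
*In that case, $Y$ is closed if and only if $\sum_iw_iy_iu_i^T=0$.*

PROOF. Given (1.4), let $x\mapsto v(x)$ be an isometry from $\mathbb R^k$ onto $V$ equipped with the norm $(\sum_jv_j^2/w_j)^{1/2}$. Define $u_i$ by $v_i(x)=w_i\langle x,u_i\rangle$. Then (2.3) holds. The converse and the last assertion follow by substitution. □

### 2.2 Splitting a sum of positive semidefinite matrices

The next theorem is due to Marcus, Spielman and Srivastava for matrices of rank one. The extension to any rank is due to Cohen, Brändén and Bownik; see [Bow24, Theorem 1.1].

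**THEOREM 2.4** [MSS15, Bow24] *Let $X_i$ be finitely many independent random positive semidefinite matrices, each taking finitely many values. Suppose that $\sum_i\mathbb EX_i\preceq I$ and $\mathbb E\operatorname{tr}X_i\le\alpha$ for all $i$. Then $\|\sum_iX_i\|\le(1+\sqrt\alpha)^2$ with positive probability.* □

We use two standard consequences.

**COROLLARY 2.5** *(i) Assume (2.3). For each $m$ there is a partition $J_1,\dots,J_m$ of $\{1,\dots,n\}$ such that $\|\sum_{i\in J_j}w_iu_iu_i^T\|\le(\sqrt\beta+1/\sqrt m)^2$ for all $j$.*

*(ii) If $A_i\succeq0$, $\sum_iA_i\preceq I$ and $\operatorname{tr}A_i\le\alpha\le1$, then $\|\sum_i\pm A_i\|\le5\sqrt\alpha$ for some choice of signs.*

PROOF. (i) Let $X_i$ consist of $mw_iu_iu_i^T$, placed in one of $m$ diagonal blocks chosen uniformly at random.

(ii) Let $X_i$ be $2A_i\oplus0$ or $0\oplus2A_i$, with equal probabilities. Add constant matrices of trace at most $2\alpha$ whose sum is $P\oplus P$, where $P=I-\sum_iA_i$. Theorem 2.4 gives signs $\epsilon_i$ with $I\pm\sum_i\epsilon_iA_i\preceq(1+\sqrt{2\alpha})^2I$. □

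The next lemma is a variant of the decomposition in [BRR23]. Its proof is the binary rounding of [LSV86].

**LEMMA 2.6** *Let $A_i\succeq0$ and $w_i>0$ satisfy $\sum_iw_iA_i=I$ and $\operatorname{tr}A_i\le D$, where $D\geq1$. Let $0<\alpha\le1$. There is an integer $M\le5000D/\alpha^2$ such that $w$ is a convex combination of vectors $w^p\in M^{-1}\mathbb Z_+^n$ with $\|\sum_iw_i^pA_i-I\|\le\alpha$.*

PROOF. Let $M$ be the least power of two with $M\ge2500D/\alpha^2$. For $j$ large, $w$ is a convex combination of vectors $w'\in2^{-j}\mathbb Z^n_+$ with $\|\sum_iw_i'A_i-I\|\le\alpha/2$.

Consider any $w'\in2^{-j}\mathbb Z^n_+$ with $2^j>M$ and $\sum_iw_i'A_i\preceq2I$. Apply Corollary 2.5 (ii) to the matrices $2^{-j-1}A_i$ for which $2^jw_i'$ is odd. Change the corresponding entries of $w'$ by $\pm2^{-j}$, using either the signs obtained or their opposites. This writes $w'$ as the midpoint of two vectors of $2^{-j+1}\mathbb Z^n_+$. In each case the matrix sum changes by at most $10\sqrt{2^{-j}D}$ in norm.

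Repeat until $2^j=M$. The changes add up to at most $25\sqrt{D/M}\le\alpha/2$. In particular, the matrix sums stay below $2I$ throughout. □

### 2.3 Densities on convex sets

We need a version for vector coefficients of the symmetrization argument of [GFL26], which builds on [Ban98]. For scalar coefficients, symmetrization of all the coordinates followed by its reversal also appears in [Erc26].

Let $E_0$ be a Euclidean space and let $s\ge2$. Write the points of $E_0\times(\mathbb R^s)^N$ as $(z,g_1,\dots,g_N)$, and let $\nabla_l$ denote the gradient with respect to $g_l$.

**LEMMA 2.7** *Let $K=\sum_p\lambda_pK_p$ be a finite convex Minkowski combination of compact convex subsets of $E_0\times(\mathbb R^s)^N$. Suppose that each $K_p$ supports an even Lipschitz probability density $\varphi_p$ with $\int|\nabla_l\varphi_p|\le T$ for all $l$. Then $K$ contains a point $(0,g_1,\dots,g_N)$ with*
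$$|g_l|\ge\rho:=\frac{s^2}{(s+1)T}\qquad\text{for all }l.$$

PROOF. An *$l$-fiber* is obtained by fixing all variables except $g_l$. For a compact convex set $K'$, let $\mathcal S_lK'$ arise by replacing each nonempty $l$-fiber by the centered closed ball of the same volume. By the Brunn–Minkowski inequality, $\mathcal S_lK'$ is convex and
$$\mathcal S_l\Big(\sum_p\lambda_pK'_p\Big)\supseteq\sum_p\lambda_p\,\mathcal S_lK'_p.\tag{2.8}$$

For a density $\varphi$, let $\mathcal S_l\varphi$ be its symmetric decreasing rearrangement on each $l$-fiber. This operation preserves the Lipschitz property and the joint law of the other variables, and it is a contraction in $L^1$ (see [Bae19]). If $K'$ supports $\varphi$, then $\mathcal S_lK'$ supports $\mathcal S_l\varphi$.

For $j\ne l$, the operation $\mathcal S_l$ commutes with translations of $g_j$. Taking difference quotients, we see that it does not increase $\int|\partial_e\varphi|$ for any direction $e$ of the $j$-th block. Averaging over unit vectors $e$ shows that it does not increase $\int|\nabla_j\varphi|$.

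Apply $\mathcal S_N,\dots,\mathcal S_1$ to $\varphi_p$, in this order. The density $\varphi$ to which $\mathcal S_l$ is applied still satisfies $\int|\nabla_l\varphi|\le T$. Let $\xi$ stand for the variables other than $g_l$, and let $\omega$ be the volume of the unit ball of $\mathbb R^s$. For $h>0$, define $\varrho=\varrho(\xi,h)$ by $\omega\varrho^s=\operatorname{vol}\{g_l\mid\varphi(\xi,g_l)>h\}$. Integrating over $\xi$ and $h$, we have
$$\iint\omega\varrho^s=1,\qquad\iint s\,\omega\varrho^{s-1}\le T,\qquad\int|g_l|\,\mathcal S_l\varphi=\frac s{s+1}\iint\omega\varrho^{s+1}.$$
The middle relation follows from the coarea formula and the isoperimetric inequality. By the Cauchy–Schwarz inequality, $|g_l|$ has mean at least $\rho$ under $\mathcal S_l\varphi$. The later rearrangements do not alter this mean, and $z$ has mean $0$ throughout.

Fix a unit vector $e\in\mathbb R^s$. The convex set $\mathcal S_1\cdots\mathcal S_NK_p$ is invariant under the orthogonal group of each block. So it contains the mean of $(z,|g_1|e,\dots,|g_N|e)$ under the final density, and hence also the point $(0,\rho e,\dots,\rho e)$. By (2.8), this point lies in $\mathcal S_1\cdots\mathcal S_NK$.

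We now undo the symmetrizations. Suppose that
$$(0,g_1,\dots,g_{l-1},\rho e,\dots,\rho e)\in\mathcal S_l\cdots\mathcal S_NK.$$
Then the corresponding $l$-fiber of $\mathcal S_{l+1}\cdots\mathcal S_NK$ is compact and has volume at least $\omega\rho^s$. So it contains a vector $g_l$ with $|g_l|\ge\rho$. After $N$ steps we obtain the required point of $K$. □

The **Fisher matrix** of a density $f$ is $\mathcal F(f):=\int_{f>0}\nabla f\,\nabla f^T/f$. Its use in vector balancing is due to Smirnov and Vershynin (see [GFL26]). The next lemma confines a Gaussian density by many constraints while hardly increasing its Fisher matrix.

**LEMMA 2.9** *Let $\Gamma$ be a positive definite operator on a Euclidean space $\mathcal H$. Let $L_1,\dots,L_q$ be linear maps from $\mathcal H$ to $\mathbb R^d$ with trivial common kernel. Suppose that $\theta,\zeta,M>0$ satisfy*
$$\operatorname{tr}(L_j\Gamma L_j^T)\le\theta^2,\qquad\|L_j\Gamma L_j^T\|\le\zeta^2,\qquad\sum_jL_j^TL_j\preceq M\zeta^2\,\Gamma^{-1}.$$
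*Then, for every $a\ge2$, the set $\{H\in\mathcal H\mid|L_jH|\le\theta+(a+1)\zeta\text{ for all }j\}$ supports an even $C^2$ probability density $f$ with*
$$\mathcal F(f)\preceq(1+CMe^{-a^2/2})\,\Gamma^{-1}.$$

PROOF. Let $\chi(x):=(1-x_+^3)_+^3$, and let $\psi:=-\log\chi$ on $(-\infty,1)$. The function $\chi$ is $C^2$, and $\psi$ is convex and nondecreasing. Moreover, $\chi\cdot(\psi'+\psi'')$ is bounded and vanishes for $x\le0$. Set $x_j:=(|L_jH|-\theta)/\zeta-a$, and let $f$ be the density proportional to
$$e^{-\langle H,\Gamma^{-1}H\rangle/2}\prod_j\chi(x_j).$$

Since $|L_jH|\ge\zeta$ whenever $x_j>0$, the Hessian of $H\mapsto\psi(x_j)$ is at most $\zeta^{-2}(\psi'+\psi'')(x_j)L_j^TL_j$. As $\int\nabla^2f=0$, we obtain
$$\mathcal F(f)=\mathbb E_f\nabla^2(-\log f)\preceq\Gamma^{-1}+\zeta^{-2}\sum_j\mathbb E_f\big[(\psi'+\psi'')(x_j)\big]L_j^TL_j.$$

It remains to bound each expectation by $Ce^{-a^2/2}$. Let $\nu$ be the probability measure obtained by omitting the factor $\chi(x_j)$ from $f$. It is even, and has a log-concave density relative to the Gaussian law $N(0,\Gamma)$. By Caffarelli's contraction theorem [Caf00], $\nu$ is the image of that law under a map which is $1$-Lipschitz for the norm $|\Gamma^{-1/2}\cdot|$. So $\nu$ inherits the Gaussian Poincaré and concentration inequalities.

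The first shows that $\nu$ has covariance at most $\Gamma$, whence $\mathbb E_\nu|L_jH|\le\theta$. The second then gives $\nu(x_j>0)\le e^{-a^2/2}\le1/2$. Therefore
$$\mathbb E_f\big[(\psi'+\psi'')(x_j)\big]=\frac{\mathbb E_\nu[\chi(x_j)(\psi'+\psi'')(x_j);\,x_j<1]}{\mathbb E_\nu\,\chi(x_j)}\le Ce^{-a^2/2}.\qquad\square$$

## 3 Balancing with vector coefficients

We now combine the last three lemmas. The resulting bounds depend neither on the number of maps nor on the dimension of $\mathcal H$.

**PROPOSITION 3.1** *There is an absolute constant $C_0\geq2$ with the following property. Let $0<\varepsilon\le1/10$ and $\kappa\ge1$, and let $d\ge s\ge2$ be integers with*
$$s\ge C_0\,\kappa\,\varepsilon^{-2}\log d.\tag{3.2}$$
*Let $U_i:\mathbb R^d\to\mathcal H$ $(i\le n)$ and $B_l:\mathbb R^s\to\mathcal H$ $(l\le N)$ be linear maps. Let $w_i>0$, $\theta>0$ and $0\prec\Gamma\preceq I/s$. Suppose that, for all $i$ and $l$,*
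$$\sum_jw_jU_jU_j^T=I,\quad\|U_i\|^2\le\kappa,\quad\operatorname{tr}(U_i^T\Gamma U_i)\le\theta^2,\quad\operatorname{tr}(B_l^T\Gamma^{-1}B_l)\le s^2.$$
*Then there exist $g_l\in\mathbb R^s$ and $x_i\in\mathbb R^d$ such that*
$$\sum_lB_lg_l=\sum_iw_iU_ix_i,\qquad1-2\varepsilon\le|g_l|\le R:=\sqrt{6/\varepsilon},\qquad|x_i|\le\theta+\varepsilon.$$

PROOF. By (3.2), $d\ge s\ge\kappa/\varepsilon^2$. Apply Lemma 2.6 with $A_i=U_iU_i^T$, $D=d^2$ and $\alpha=1/(4d)$. We obtain $w=\sum_p\lambda_pw^p$ and $M\le Cd^4$. Set
$$S_p:=\sum_iw_i^pU_iU_i^T,\qquad L_i^p:=U_i^TS_p^{-1},\qquad\zeta:=2\sqrt{\kappa/s}.$$
We have $\|S_p^{-1}\|\le2$ and $\|S_p^{-1}-I\|\le1/(2d)$. Hence
$$\|L_i^p\Gamma^{1/2}\|\le\zeta,\qquad|L_i^p\Gamma^{1/2}|\le\theta+\frac{\sqrt{\kappa d}}{2d\sqrt s}\le\theta+\frac\varepsilon2.$$
Since the nonzero entries of $w^p$ are at least $1/M$,
$$0\prec\sum_{i:\,w_i^p>0}(L_i^p)^TL_i^p\preceq MS_p^{-1}\preceq2MI\preceq M\zeta^2\Gamma^{-1}.$$

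Apply Lemma 2.9 with $\theta+\varepsilon/2$ in place of $\theta$. Take for $a$ a large constant multiple of $\sqrt{\log d}$, so that $CMe^{-a^2/2}\le1/d\le\varepsilon$. If $C_0$ is large enough, (3.2) gives $(a+1)\zeta\le\varepsilon/2$. Thus the compact convex set
$$Q_p:=\{H\mid|L_i^pH|\le\theta+\varepsilon\text{ whenever }w_i^p>0\}$$
supports an even $C^2$ density $f_p$ with $\mathcal F(f_p)\preceq(1+\varepsilon)\Gamma^{-1}$.

Let $h$ be the density on $\mathbb R^s$ proportional to $(R-|g|)_+^s$. Under $h$, the ratio $|g|/R$ has the beta law with parameters $s$ and $s+1$. Therefore
$$\operatorname{tr}\mathcal F(h)=\mathbb E\,\frac{s^2}{(R-|g|)^2}=\frac{s^2}{R^2}\cdot\frac{2(2s-1)}{s-1}\le\varepsilon s^2.$$
In $\mathcal H\times(\mathbb R^s)^N$, define
$$K_p:=\Big\{(z,g)\ \Big|\ z+\sum_lB_lg_l\in Q_p,\ |g_l|\le R\text{ for all }l\Big\},$$
$$\varphi_p(z,g):=f_p\Big(z+\sum_lB_lg_l\Big)\prod_lh(g_l).$$
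Then $\varphi_p$ is an even Lipschitz density supported by $K_p$. Under $\varphi_p$, the variables $H:=z+\sum_lB_lg_l$ and $g_1,\dots,g_N$ are independent. Hence
$$\nabla_l\log\varphi_p=B_l^T\nabla\log f_p(H)+\nabla\log h(g_l)$$
is a sum of two independent centered vectors. Its second moment is at most $(1+2\varepsilon)s^2$, so $\int|\nabla_l\varphi_p|\le(1+\varepsilon)s$.

By Lemma 2.7, there are points $(z^p,g^p)\in K_p$ with $\sum_p\lambda_p(z^p,g^p)=(0,g)$ and
$$|g_l|\ge\frac s{(s+1)(1+\varepsilon)}\ge1-2\varepsilon.$$
Also $|g_l|\le R$, by convexity. Set $H_p:=z^p+\sum_lB_lg_l^p\in Q_p$. Then $\sum_lB_lg_l=\sum_p\lambda_pH_p$ and $H_p=\sum_iw_i^pU_iL_i^pH_p$. So the required identity holds with
$$x_i:=\sum_p\frac{\lambda_pw_i^p}{w_i}\,L_i^pH_p.$$
This is a convex combination of vectors of norm at most $\theta+\varepsilon$. □

## 4 Faces containing a matrix of bounded rank

**THEOREM 4.1** *Let $V\subseteq\mathbb R^n$ be $\beta$-balanced, with $0<\beta<1/2$. Let $t\le t_i\le1$ for $i=1,\dots,n$, where*
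$$\delta:=t-\frac\beta{1-\beta}>0.$$
*Then there is a closed family $y_1,\dots,y_n\in\mathbb R^r$ with $|y_i|=t_i$ for all $i$ and*
$$r\le C\,t^{-2}\delta^{-6}\log(2/\delta).$$

The ratio $\beta/(1-\beta)$ cannot be lowered, even with no restriction on $r$. Indeed, let $V$ be spanned by a vector with entries in $(0,\beta]$ which sum to $1$, the first one being $\beta$. A closed family with lengths $1,t,\dots,t$ forces $\beta\le(1-\beta)t$.

**COROLLARY 4.2** *Let $V$ be $\beta$-balanced (for instance, of coherence at most $\beta$), and set $\gamma:=1-2\beta$.*

*(i) If $\beta<1/2$, then $F_V$ contains a matrix of rank at most $C\gamma^{-6}\log(2/\gamma)$.*

*(ii) If $\beta=1/2$, then $F_V\ne\emptyset$.*

PROOF. (i) Take $t=1$ in Theorem 4.1. Then $\delta\ge\gamma$.

(ii) Let $u_i,w_i$ be as in (2.3), and let $0<\alpha\le1/3$. Multiply the $w_i$ by $1-\alpha$, and adjoin an orthonormal basis of $\mathbb R^k$ with weights $\alpha$. The new system satisfies (2.3) with $\beta=(1-\alpha)/2$. By (i), there are unit vectors $y_1,\dots,y_n$ with
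$$\Big|\sum_{i\le n}w_iy_iu_i^T\Big|=\frac{\alpha\sqrt k}{1-\alpha}.$$
As $\alpha\to0$, their Gram matrices have a limit point, which lies in $F_V$. □

We prove Theorem 4.1 by adding to a closed family a sequence of closed increments, each orthogonal term by term to the current family. Squared lengths then add. At first, orthogonality is obtained by using new coordinates. After a bounded number of steps we stay in a fixed space, which is possible as long as the family is nondegenerate in the sense of Section 4.1.

Fix $u_i,w_i$ as in (2.3), and set
$$\varepsilon:=\delta/100,\qquad R:=\sqrt{6/\varepsilon},\qquad m:=\lceil\varepsilon^{-2}\rceil.$$
With $\gamma=1-2\beta$ we have $\delta\le\gamma/(1-\beta)$, so $\varepsilon\le\gamma/50$. Choose an integer $s_0\le C\varepsilon^{-2}\log(1/\varepsilon)$ with $s_0\ge C_0\varepsilon^{-2}\log(ms_0)$.

### 4.1 Nondegenerate families

For any family $Y$ in $\mathbb R^r$, closed or not, define $\sigma(Y)\geq0$ by
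$$\sigma(Y)^2:=\min\Big\{\sum_iw_i|c_iy_i-\Lambda u_i|^2\ \Big|\ \Lambda\in\mathbb R^{r\times k},\ c\in\mathbb R^n,\ \sum_iw_ic_i^2=1\Big\}.$$
By (2.3), the minimum over $\Lambda$ for a fixed $c$ equals
$$\sum_iw_ic_i^2|y_i|^2-\Big|\sum_iw_ic_iy_iu_i^T\Big|^2.\tag{4.3}$$
The definition shows that appending coordinates to the $y_i$ does not decrease $\sigma$. It also shows that $\sigma(Y)>0$ implies $y_i\ne0$ for all $i$, and that
$$|\sigma(Y)-\sigma(Y')|\le\max_i|y_i-y_i'|.\tag{4.4}$$

**LEMMA 4.5** *There is a closed family $Y$ in $\mathbb R^{ms_0}$ with $\sigma(Y)\ge2\varepsilon$ and $|y_i|\le2R$ for all $i$.*

PROOF. Write $s=s_0$. Take the partition of Corollary 2.5 (i), and set $A_j:=\sum_{i\in J_j}w_iu_iu_i^T$. Then $\sum_jA_j=I$ and $\|A_j\|\le(\sqrt\beta+\varepsilon)^2\le1/2$.

Split $\mathbb R^{ms}$ into $m$ blocks of dimension $s$. Accordingly, view $H\in\mathcal H:=\mathbb R^{ms\times k}$ as a list of matrices $H_1,\dots,H_m\in\mathbb R^{s\times k}$. Let $U_ix:=xu_i^T$ for $x\in\mathbb R^{ms}$. For $l\in J_j$, let $B_l$ be the restriction of $w_lU_l$ to the $j$-th block. Define $\Gamma$ by
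$$(\Gamma H)_j:=\frac\beta s\,H_j\Big(A_j+\frac\varepsilon mI\Big).$$
Then $\Gamma\preceq I/s$, $\sum_iw_iU_iU_i^T=I$, $\|U_i\|\le1$, and
$$\operatorname{tr}(U_i^T\Gamma U_i)=\beta\sum_ju_i^T\Big(A_j+\frac\varepsilon mI\Big)u_i\le\beta(1+\varepsilon).$$
For $l\in J_j$ we have $w_lu_lu_l^T\preceq A_j$, and therefore
$$\operatorname{tr}(B_l^T\Gamma^{-1}B_l)=\frac{s^2w_l^2}\beta\,u_l^T\Big(A_j+\frac\varepsilon mI\Big)^{-1}u_l\le\frac{s^2w_l}\beta\le s^2.$$

Proposition 3.1 now gives a closed family $y_i=g_i-x_i$, where $g_i$ lies in the $j$-th block for $i\in J_j$, and
$$1-2\varepsilon\le|g_i|\le R,\qquad|x_i|\le\sqrt\beta+2\varepsilon\leq1.$$
In particular, $|y_i|\le2R$. As the blocks are orthogonal, we have for every $c$
$$\Big|\sum_iw_ic_ig_iu_i^T\Big|^2=\sum_j\Big|\sum_{i\in J_j}w_ic_ig_iu_i^T\Big|^2\le\frac12\sum_iw_ic_i^2|g_i|^2.$$
By (4.3), $\sigma(g_1,\dots,g_n)\ge(1-2\varepsilon)/\sqrt2$. Finally, (4.4) yields
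$$\sigma(Y)\ge\frac1{\sqrt2}-\sqrt\beta-4\varepsilon\ge\frac\gamma{2\sqrt2}-4\varepsilon\ge2\varepsilon.\qquad\square$$

### 4.2 Increments

Let $J\subseteq\{1,\dots,n\}$. An **increment for $J$** is a closed family $Z$ such that
$$1-\beta-4\varepsilon\le|z_i|\le2R\quad(i\in J),\qquad\qquad|z_i|\le\beta+2\varepsilon\quad(i\notin J).$$

**LEMMA 4.6** *Let $J\subseteq\{1,\dots,n\}$.*

*(i) There is an increment for $J$ in $\mathbb R^{s_0}$.*

*(ii) Let $Y$ be a family in $\mathbb R^{s+1}$ with $\sigma(Y)>0$ and $\max_i|y_i|^2\le\kappa\,\sigma(Y)^2$. Suppose that $\kappa\geq1$, $s\geq2$ and $s\ge C_0\kappa\varepsilon^{-2}\log s$. Then there is an increment for $J$ in $\mathbb R^{s+1}$ with $z_i\perp y_i$ for all $i$.*

PROOF. We begin with (ii). Let $\mathcal H:=\mathbb R^{(s+1)\times k}$ and $\hat y_i:=y_i/|y_i|$. Define $P_i:y_i^\perp\to\mathcal H$ by $P_ix:=xu_i^T$, and identify $y_i^\perp$ isometrically with $\mathbb R^s$. By (2.3),
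$$S:=\sum_iw_iP_iP_i^T=I-G,\qquad\text{where}\quad G(H):=\sum_iw_i\langle H,\hat y_iu_i^T\rangle\,\hat y_iu_i^T.$$
The norm of $G$ is the maximum of $|\sum_iw_ia_i\hat y_iu_i^T|^2$ subject to $\sum_iw_ia_i^2=1$. Using (4.3) with $c_i=a_i/|y_i|$, we find $\|G\|\le1-1/\kappa$. Hence
$$S^{-1}\preceq\kappa I,\qquad S^{-1}=I+GS^{-1}\preceq I+\kappa G.$$
Moreover, $\operatorname{tr}(P_i^TGP_i)\le\sum_jw_j\langle u_i,u_j\rangle^2\le1$. So the maps $U_i:=S^{-1/2}P_i$ satisfy
$$\sum_iw_iU_iU_i^T=I,\qquad\|U_i\|^2\le\kappa,\qquad\operatorname{tr}(U_i^TU_i)\le s+\kappa\le(1+\varepsilon)s.$$

The hypotheses of Proposition 3.1 now hold with
$$d=s,\qquad\Gamma=\frac{\beta^2(1+\varepsilon)}s\,I,\qquad\theta=\beta(1+\varepsilon),\qquad B_l=w_lU_l\quad(l\in J).$$
Set $g_i:=0$ for $i\notin J$, and $z_i:=g_i-x_i\in y_i^\perp$ for all $i$. Then $S^{-1/2}\sum_iw_iz_iu_i^T=0$, so $Z$ is closed. As $|x_i|\le\beta+2\varepsilon$, it is an increment for $J$.

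For (i), make the same choices with $s=s_0$, $\kappa=1$, and $U_ix:=xu_i^T$ for $x\in\mathbb R^{s_0}$. □

### 4.3 Equalizing the lengths

PROOF OF THEOREM 4.1. For a closed family $Y$, set
$$b_i:=|y_i|^2/t_i^2,\qquad b_+:=\max_ib_i,\qquad b_-:=\min_ib_i,\qquad\eta:=b_+-b_-.$$
It suffices to find a nonzero closed family with $\eta=0$, since it can then be rescaled. Set $D:=4R^2/t^2$ and $\pi:=(1-\beta-4\varepsilon)^2$.

*One step.* Suppose that $\eta>0$. Let
$$J:=\{i\mid b_i\le b_-+\eta/2\},\qquad\tau:=\eta/(2D).$$
Given an increment $Z$ for $J$ with $z_i\perp y_i$, replace $y_i$ by $y_i+\sqrt\tau\,z_i$. The family stays closed, and $b_i$ increases by $\tau|z_i|^2/t_i^2$.

For $i\in J$, we have $\pi\le|z_i|^2/t_i^2\le D$. For $i\notin J$, note that
$$(1-\beta-5\varepsilon)\,t\ge\beta+(1-\beta)\delta-5\varepsilon\ge\beta+2\varepsilon.$$
Hence $|z_i|^2/t_i^2\le(1-\beta-5\varepsilon)^2\le\pi-\varepsilon$, where the last inequality uses $9\varepsilon\leq\gamma$.

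The new $b_i$ thus lies in $[b_-+\tau\pi,\ b_+]$ if $i\in J$, and in $[b_-+\eta/2,\ b_++\tau(\pi-\varepsilon)]$ otherwise. Since $\tau\pi\le\eta/2$, the new values satisfy
$$\eta'\le\eta-\varepsilon\tau=\Big(1-\frac\varepsilon{2D}\Big)\eta,\qquad b_+'\le b_++\tau,\qquad\max_i|y_i'-y_i|\le\sqrt\eta.\tag{4.7}$$

We start from the family of Lemma 4.5, for which $\eta\le b_+\le D$, and stop if $\eta$ ever vanishes. By (4.7), the numbers $\tau$ of all the steps add up to at most $D/\varepsilon$. So at all times
$$\max_i|y_i|^2\le b_+\le2D/\varepsilon.\tag{4.8}$$

*First phase.* At each step, append $s_0$ zero coordinates to the $y_i$, and place the increment of Lemma 4.6 (i) in these new coordinates. This does not decrease $\sigma$. By (4.7), after at most $C(D/\varepsilon)\log D$ steps we have
$$\sqrt\eta\le\frac{\varepsilon^2}{4D},\qquad\sigma(Y)\ge2\varepsilon.$$
Recall that $D=24/(\varepsilon t^2)$ and $t\ge\delta$. So the dimension at this point is at most $Ct^{-2}\varepsilon^{-4}\log^2(1/\varepsilon)$.

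*Second phase.* Set $\kappa:=2D/\varepsilon^3=48\,t^{-2}\varepsilon^{-4}$. Append zero coordinates so as to reach a dimension $s+1$ with
$$C_0\kappa\varepsilon^{-2}\log s\le s\le Ct^{-2}\varepsilon^{-6}\log(1/\varepsilon).$$
From now on we use the increments of Lemma 4.6 (ii), and the dimension no longer changes.

We check by induction that the lemma applies at every step. By (4.7), the total displacement of each $y_i$ during the steps already made in this phase is at most
$$\frac{\varepsilon^2}{4D}\sum_{j\ge0}\Big(1-\frac\varepsilon{2D}\Big)^{j/2}\le\varepsilon.$$
Hence $\sigma(Y)\ge\varepsilon$ by (4.4). Together with (4.8), this gives $\max_i|y_i|^2\le\kappa\,\sigma(Y)^2$, as required.

The same estimate shows that the families converge in $\mathbb R^{s+1}$. The limit is closed and has $\eta=0$. It is nonzero because $\sigma\ge\varepsilon$. □

## 5 Faces containing only matrices of high rank

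We now show that the value $1/2$ in Corollary 4.2 (i) is best possible, and that the rank must grow as $\beta$ approaches it.

**THEOREM 5.1** *(i) For every $n\ge3$, there is a $\frac12$-balanced subspace $V\subseteq\mathbb R^n$ with $\operatorname{mr}(V)\ge r_{\max}-1$.*

*(ii) Let $1/4\le\beta<1/2$, $\gamma=1-2\beta$ and $n\ge16$. There is a $\beta$-balanced subspace $V\subseteq\mathbb R^n$ with*
$$\operatorname{mr}(V)\ge\Big(16\gamma+\frac1{\lfloor\sqrt n\rfloor}\Big)^{-1}.$$

The vectors used in (ii) are familiar from dimension bounds for nonlocal games; see [Slo11].

PROOF. Let $\mathcal U$ be a set of $N$ unit vectors in $\mathbb R^k$ such that the average of $uu^T$ over $\mathcal U$ is $I/k$. Give weight $\beta$ to each vector of an orthonormal basis $e_1,\dots,e_k$, and weight $(1-\beta)k/N$ to each $u\in\mathcal U$. Add zero vectors of weight $\beta$ to obtain $n$ vectors in all. If $(1-\beta)k/N\le\beta$, then (2.3) holds. The subspace $V$ so defined has $F_V\neq\emptyset$ by Corollary 4.2.

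Consider a closed family of unit vectors in $\mathbb R^r$. Let $H$ be the $r\times k$ matrix whose columns are the members attached to $e_1,\dots,e_k$, and let $y_u$ be the member attached to $u\in\mathcal U$. Closedness reads
$$\beta H+(1-\beta)k\operatorname*{avg}_u\,y_uu^T=0.$$
Take the inner product with $H$, and use $|H|^2=k$. This gives the first of the relations
$$\operatorname*{avg}_u|Hu|\ge\frac\beta{1-\beta},\qquad\operatorname*{avg}_u|Hu|^2=1;\tag{5.2}$$
the second follows from the assumption on $\mathcal U$.

(i) Let $\beta=1/2$ and $k=r_{\max}-1$. Take for $\mathcal U$ the $N=\binom{k+1}2$ edge directions of a regular simplex in $\mathbb R^k$. Their weight is $1/(k+1)\le1/2$, and $k+N=\binom{k+2}2-1\le n$. By (5.2), $|Hu|=1$ for all $u\in\mathcal U$. The matrices $uu^T$ form a basis of the space of symmetric matrices. Hence $H^TH=I_k$, and $r\ge k$.

(ii) Let $k=\lfloor\sqrt n\rfloor\ge4$ and $\mathcal U=\{(e_j\pm e_l)/\sqrt2\mid j<l\}$. The weight is $(1-\beta)/(k-1)\le\beta$, and $k+N=k^2\le n$. Write $H^TH=(x_{jl})$. Then the numbers $|Hu|$ are the $\sqrt{1\pm x_{jl}}$. As $\sqrt{1+x}+\sqrt{1-x}\le2-x^2/4$, relation (5.2) yields
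$$1-2\gamma\le\frac\beta{1-\beta}\le1-\frac18\operatorname*{avg}_{j<l}x_{jl}^2.$$
The matrix $H^TH$ has trace $k$ and rank at most $r$. Therefore $k^2/r\le\sum_{j,l}x_{jl}^2\le k+16\gamma k^2$. □

Coherence at most $\beta$ is a stronger assumption than being $\beta$-balanced, so one might hope for a larger threshold among nonempty faces. The threshold is in fact the same.

**THEOREM 5.3** *Let $\mu>1/2$, and let $q\ge2$ be an integer with $\frac12+\frac1{2q}<\mu$. For every $n\ge q$, there is a subspace $V\subseteq\mathbb R^n$ of coherence at most $\mu$ such that $F_V\ne\emptyset$ and $\operatorname{mr}(V)\ge\lfloor\sqrt{n/q}\rfloor$.*

PROOF. Let $m=\lfloor\sqrt{n/q}\rfloor$. We use coordinates $c_1,\dots,c_m$ and, for each pair $j<l$, coordinates $x^{\pm}_{jlh}$ $(h=1,\dots,q)$. Their number is $m+qm(m-1)\le n$; the remaining coordinates are left free. Let $V_\alpha^\perp$ consist of the vectors with $c$ arbitrary and
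$$x^\pm_{jlh}=a_{jlh}+\alpha(c_j\pm c_l),\qquad\text{where }\sum_ha_{jlh}=0.\tag{5.4}$$
This parametrization is injective for every $\alpha$. So the projector onto $V_\alpha$ depends continuously on $\alpha$. For $\alpha=0$, its diagonal entries are $0$ or $\frac12+\frac1{2q}$. Fix $0<\alpha<1/2$ so small that $V:=V_\alpha$ has coherence at most $\mu$.

The closed families are given by (5.4), with vectors in place of the scalars $c_j$ and $a_{jlh}$. If all members are unit vectors, then
$$0=\sum_h\big(|x^+_{jlh}|^2-|x^-_{jlh}|^2\big)=4q\alpha^2\langle c_j,c_l\rangle.$$
So $c_1,\dots,c_m$ are orthonormal, and the rank is at least $m$.

To see that $F_V\ne\emptyset$, take the $c_j$ orthonormal. For each pair $j<l$, let the $a_{jlh}$ be $q$ equally spaced points on a centered circle of radius $\sqrt{1-2\alpha^2}$, in a plane orthogonal to all the $c_j$. □

## 6 Consequences for optimization

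Let $W$ be a symmetric weight matrix with Laplacian matrix $L_W$. The semidefinite relaxation of the max-cut problem is
$$\max\Big\{\tfrac12\sum_{i<j}W_{ij}(1-x_{ij})\ \Big|\ X\in\mathcal E_{n\times n}\Big\}.\tag{6.1}$$
Its dual minimizes $\frac n4\lambda_{\max}(L_W+\operatorname{diag}(u))$ subject to $\sum_iu_i=0$. Let $V_{eig}$ be the eigenspace of the largest eigenvalue at a dual optimum. By [LP96, Proposition 5.11], the set of optimum solutions of (6.1) is $F_V$ with $V=V_{eig}^\perp$. Thus a small eigenspace forces solutions of small rank. Corollary 4.2 shows that a large and evenly spread eigenspace also guarantees such a solution.

**COROLLARY 6.2** *Let $0<\gamma<1$. Suppose that every diagonal entry of the projector onto $V_{eig}$ is at least $(1+\gamma)/2$. Then (6.1) has an optimum solution of rank at most $C\gamma^{-6}\log(2/\gamma)$. This applies, in particular, if $W$ has a transitive automorphism group and $\lambda_{\max}(L_W)$ has multiplicity at least $(1+\gamma)n/2$.*

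PROOF. The coherence of $V_{eig}^\perp$ is at most $(1-\gamma)/2$. In the transitive case, $u=0$ is optimal by symmetry and convexity, and the projector has constant diagonal. □

We also obtain an exact dimension reduction for point sets. Under the hypothesis below, it was shown in [SCPW12] that the points lie on a centered, possibly degenerate, ellipsoid. The quadratic form defining it can in fact be taken of bounded rank.

**COROLLARY 6.3** *Let $0<\gamma<1$, and let $p_1,\dots,p_n$ span $\mathbb R^d$. Suppose that $p_i^T(\sum_jp_jp_j^T)^{-1}p_i\ge(1+\gamma)/2$ for all $i$. Then some linear map from $\mathbb R^d$ to $\mathbb R^r$, with $r\le C\gamma^{-6}\log(2/\gamma)$, sends every $p_i$ to a unit vector.*

PROOF. The space $V$ of linear dependencies among the $p_i$ has coherence at most $(1-\gamma)/2$. A family is closed for $V$ exactly when it is a linear image of $(p_1,\dots,p_n)$. □

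Our proof does not provide a polynomial time algorithm. It also leaves two questions open.

**QUESTION 6.4** *As $\gamma\to0$, the largest value of $\operatorname{mr}(V)$ over all $\frac{1-\gamma}2$-balanced subspaces has order between $\gamma^{-1}$ and $\gamma^{-6}\log(1/\gamma)$. Is it of order $\gamma^{-1}$?*

**QUESTION 6.5** *Is $\operatorname{mr}(V)$ bounded over the subspaces of coherence exactly $1/2$?*

## References

[Bae19] A. Baernstein II. *Symmetrization in Analysis*. Cambridge University Press, 2019.

[Ban98] W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures and Algorithms*, 12:351–360, 1998.

[Bar95] A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete and Computational Geometry*, 13:189–202, 1995.

[Bow24] M. Bownik. Selector form of Weaver's conjecture and frame sparsification. arXiv:2405.18235, 2024.

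[BRR23] R. Bozzai, V. Reis, and T. Rothvoss. The vector balancing constant for zonotopes. In *Proceedings of the 64th Symposium on Foundations of Computer Science*, 2023.

[Caf00] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214:547–563, 2000.

[CP15] M.B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *Proceedings of the 47th Symposium on Theory of Computing*, 2015.

[DP93] C. Delorme and S. Poljak. Combinatorial properties and the complexity of a max-cut approximation. *European Journal of Combinatorics*, 14:313–333, 1993.

[Erc26] E. Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.

[GW95] M.X. Goemans and D.P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42:1115–1145, 1995.

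[GPW90] R. Grone, S. Pierce, and W. Watkins. Extremal correlation matrices. *Linear Algebra and its Applications*, 134:63–70, 1990.

[GK26] N. Guillen and V.A. Kobzar. The Komlós conjecture for complex discrepancy. arXiv:2609.15071, 2026.

[GFL26] S. Guo, E.X. Fang, and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

[LP96] M. Laurent and S. Poljak. On the facial structure of the set of correlation matrices. *SIAM Journal on Matrix Analysis and Applications*, 17:530–547, 1996. (Statement numbers refer to the preprint.)

[LT94] C.-K. Li and B.-S. Tam. A note on extreme correlation matrices. *SIAM Journal on Matrix Analysis and Applications*, 15:903–908, 1994.

[LSV86] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7:151–160, 1986.

[MSS15] A.W. Marcus, D.A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182:327–350, 2015.

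[MW26] T. Misiakiewicz and G.G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184, 2026.

[Nas54] J. Nash. $C^1$ isometric imbeddings. *Annals of Mathematics*, 60:383–396, 1954.

[Pat98] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 23:339–358, 1998.

[Rei26] V. Reis. Optimal vector balancing for zonotopes. arXiv:2605.23866, 2026.

[SCPW12] J. Saunderson, V. Chandrasekaran, P.A. Parrilo, and A.S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM Journal on Matrix Analysis and Applications*, 33:1395–1416, 2012.

[Slo11] W. Slofstra. Lower bounds on the entanglement needed to play XOR non-local games. *Journal of Mathematical Physics*, 52:102202, 2011.
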